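# Recovery of Distributions via Empirical Moments: The Minimax Rate for Regular Tails, With or Without Moment Determinacy

Claude

*Autonomous unpublished manuscript*

**Abstract:** A sample of size $n$ is drawn from a distribution $F$ on $[0,\infty)$ with density $f$, moments $\mu_j\le\infty$ and quantile function $Q$. Only its first $M\le n$ empirical moments are kept, without rounding. Put
$$R=1+\sum_{j\le M}\mu_j^{-1/(2j)}+\frac{M}{\sqrt{Q(1-M/(16n))}} .$$
If $(1+x)f(x)$ is bounded, every distribution on $[0,\infty)$ with these empirical moments is within expected uniform distance $O(n^{-1/2}+1/R)$ of $F$. If also $\log f(e^u)$ is finite and concave for large $u$, this rate is minimax over the densities between $f/2$ and $3f/2$, for all $n$ and $M$. The result covers moment-determinate laws, moment-indeterminate laws, and laws with infinite moments. Around the standard lognormal law, uniformly consistent recovery is possible if and only if $M/\exp\sqrt{(\log n)/2}\to\infty$.

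**Contents:** 1. Introduction. 2. Notation and Assumptions. 3. Asymptotic Properties of Moment-Recovered Distributions. 4. Applications and Examples. References.

*Keywords and phrases:* Stieltjes moment problem, M-indeterminate distribution, empirical moments, Carleman sum, minimax rate.

## 1. Introduction

The Stieltjes moment problem asks for a cumulative distribution function (cdf) $F$ on $\mathbb R_+=[0,\infty)$ with prescribed moments $\mu_j=\int x^j\,dF(x)$. The solution is called M-determinate if it is unique, and M-indeterminate otherwise. Carleman's condition $\sum_j\mu_j^{-1/(2j)}=\infty$ guarantees uniqueness. The lognormal law is the standard example of non-uniqueness.

A statistician is given the first $M$ *empirical* moments of a sample of size $n$. These are moments of a finitely supported law, so the classical dichotomy need not govern them. Two questions arise:

(i) For which $F$ and which $M=M(n)$ can $F$ be recovered?

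(ii) What is the best accuracy, and which construction attains it?

We answer both for densities with $(1+x)f(x)$ bounded and $\log f(e^u)$ eventually finite and concave. Over the densities between $f/2$ and $3f/2$, the minimax risk for the cdf in the uniform norm has the order
$$\frac1{\sqrt n}+\Bigg(1+\sum_{j=1}^M\mu_j^{-1/(2j)}+\frac{M}{\sqrt{Q(1-M/(16n))}}\Bigg)^{-1},\tag{1.1}$$
where $Q$ is the quantile function. Any cdf on $\mathbb R_+$ with the observed moments attains this order, and the upper bound does not need the concavity assumption. The Carleman sum measures what the population moments determine. The quantile term is a finite-sample effect, and it makes M-indeterminate laws recoverable.

Mnatsakanov and Ruymgaart [13] and Mnatsakanov and Hakobyan [12] studied a linear inversion formula that uses all empirical moments. For compactly supported $F$ they obtained uniform rates and a Brownian bridge limit. The choice of $M(n)$ for that formula is left open in [12, Remark 4.2], and [12] ends by pointing to the Stieltjes case. Formula (1.1) determines how many moments are needed on $\mathbb R_+$ when every estimator is allowed.

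For population moments, the basic tool is the Chebyshev–Markov–Stieltjes inequality; see Akhiezer [1] and Lindsay and Basak [10]. On a compact interval, $M$ moments give Wasserstein accuracy of order $1/M$ (Kong and Valiant [7]). For unbounded support, such rates belong to weighted polynomial approximation (Lubinsky [11]). The Carleman part of our upper bound is a result of that classical type.

Carron [4] and Cristi, Russo and Zhang [5] show how much information the full moment sequence of an indeterminate law can miss. Pham Ngoc [15] found minimax rates for Hausdorff moments with independent Gaussian errors. Gan *et al.* [6] use empirical moments as a data summary for computing quantiles. None of these works gives the minimax risk for exact empirical moments.

Our main task is the lower bound. Matching the population moments of two laws is not enough, because exact empirical moments can carry much more information. If the atoms of a discrete law are rationally independent, the sample mean alone determines the empirical cdf. We therefore bound the total variation distance between the laws of the whole moment vectors.

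Several devices in the proofs are borrowed:

- Placing zeros of a polynomial at outlying points is standard in the analysis of the Lanczos method; see Kuijlaars [8]. The deflation bounds of Bhattacharjee *et al.* [3] are the closest analogue of the quantile part of our upper bound.
- Perturbing a density by an outer function comes from the proof of Krein's indeterminacy criterion; see Lin [9].
- Splitting off smooth components and integrating by parts is a known route to total variation bounds; see Bally and Caramellino [2]. We combine it with Lindeberg's replacement method.

Section 2 fixes the notation. Section 3 proves the upper bound (Theorem 3.1), constructs indistinguishable alternatives (Theorem 3.2), and deduces (1.1) (Theorem 3.3). Section 4 treats the moment-empirical process, quantiles, exponential mixtures and examples. Throughout, the empirical moments are known exactly, and we make no claim about numerical stability.

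## 2. Notation and Assumptions

Let $X_1,\dots,X_n$ be independent with cdf $F$ on $\mathbb R_+$ and density $f$. Write $\bar F=1-F$ and $Q(u)=\inf\{x:F(x)\ge u\}$. Let $\hat F_n$ be the empirical cdf, $\|\cdot\|$ the supremum norm, and $d_{TV}$ the total variation distance. For $1\le M\le n$ the data are
$$\hat\nu=(\hat\mu_1,\dots,\hat\mu_M),\qquad \hat\mu_j=\frac1n\sum_{i=1}^nX_i^j .$$
Put
$$S=\sum_{j=1}^M\mu_j^{-1/(2j)},\qquad L=\sqrt{Q\big(1-M/(16n)\big)},\qquad R=1+S+\frac ML ,\tag{2.1}$$
where an infinite moment contributes zero to $S$.

Let $\mathcal G$ be the set of cdfs on $\mathbb R_+$ whose moments of order $j<M$ equal $\hat\mu_j$. We call its members *moment-recovered cdfs*. One member that is a function of $\hat\nu$ is the Gaussian quadrature $\tilde F$ of $\hat F_n$ with $\lceil M/2\rceil$ nodes.

We use two conditions:
$$(1+x)f(x)\le D\quad\text{for all }x\ge0;\tag{2.2}$$
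$$u\mapsto\log f(e^u)\ \text{ is finite and concave for all large }u.\tag{2.3}$$
For smooth $f$, (2.3) says that $-xf'(x)/f(x)$ is eventually nondecreasing. This is Lin's condition [9] without the requirement that the limit be infinite. Condition (2.2) gives $\mu_1\ge1/(2D)$ and $L^2\ge15/(16D)$, so $R\le C(D)M$.

In analogy with the Stieltjes classes of Stoyanov [17], let $\mathbb F(f)$ be the set of cdfs $F_h$ with densities $(1+h)f$, where $|h|\le1/2$ and $\int hf=0$.

Under (2.3), integrability forces the slope of $\log(e^uf(e^u))$ to be eventually at most $-\gamma$ for some $\gamma>0$. Rescaling $X$ changes $R$ by a bounded factor only. So, whenever (2.3) is assumed, we choose the scale so that
$$xf(x)=f(1)e^{-V(\sqrt x)},\qquad x\ge1,\tag{2.4}$$
where $V$ is continuous, $V(1)=0$, and $\omega(y)=yV'(y+)$ is nondecreasing and at least $2\gamma$. Then, for $x,s\ge1$,
$$sxf(sx)\le s^{-\gamma}xf(x),\qquad \bar F(sx)\le s^{-\gamma}\bar F(x),\qquad \gamma\bar F(x)\le xf(x).\tag{2.5}$$

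We shall use the following classical facts.

*Chebyshev–Markov–Stieltjes inequality* [1, Section 2.5]. If cdfs $G_1,G_2$ on $\mathbb R$ have equal moments up to order $2m$, and $q$ is a real polynomial of degree at most $m$ with $q(y)=1$, then $|G_1(y)-G_2(y)|\le\int q^2dG_1$.

*Carleman's inequality.* For $t_j\ge0$, $\sum_{j\le m}(t_1\cdots t_j)^{1/j}\le e\sum_{j\le m}t_j$.

*Inequalities of Markov, Chebyshev and Bernstein.* Let $p$ have degree at most $m$ and satisfy $|p|\le1$ on $[-1,1]$. Then $|p'|\le m^2$ on $[-1,1]$, $|p(u)|\le(2|u|)^m$ for real $|u|\ge1$, and $|p(z)|\le e^{Cm|\operatorname{Im}z|}$ for complex $|z|\le1/2$. An entire function $g$ of exponential type $\tau$ that is bounded on $\mathbb R$ satisfies $\|g'\|\le\tau\|g\|$.

The positive constants $c,C$ may change from line to line. They depend only on $D$ in Theorem 3.1, are absolute in Lemmas 3.2 and 3.3, and depend only on $f$ in the rest of Section 3.

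## 3. Asymptotic Properties of Moment-Recovered Distributions

We begin with the upper bound, which requires neither determinacy nor finite moments.

**Theorem 3.1.** *Under (2.2), for all $1\le M\le n$,*
$$E\sup_{G\in\mathcal G}\|G-\hat F_n\|\le C\Big(\frac1R+\frac{\log(n+1)}n\Big).\tag{3.1}$$
*Consequently $E\|\tilde F-F\|\le C(n^{-1/2}+1/R)$.*

*Proof.* Denote the supremum by $\Delta$; we bound it by measurable random variables. Since $\Delta\le1$ and $R\le CM$, we may assume $M\ge8$.

For a cdf $G$ on $\mathbb R_+$, let $G^\circ$ be the law of $\pm\sqrt X$, where $X\sim G$ and the sign is fair and independent. If $G\in\mathcal G$, then $G^\circ$ and $\hat F_n^\circ$ have equal moments up to order $2M-2$. Hence, for $y\ge0$,
$$|G(y^2)-\hat F_n(y^2)|\le2\int q^2\,d\hat F_n^\circ\qquad\text{if }\deg q\le M-1,\ q(y)=1.\tag{3.2}$$

Split $\mathbb R_+$ into $n$ intervals of $F$-mass $1/n$. For each union $I$ of consecutive ones, $E\exp\{n\hat F_n(I)-2nF(I)\}\le1$, and there are at most $n^2$ such unions. Every interval lies in such a union whose mass is larger by at most $2/n$. Thus there is a random variable $\zeta\ge0$ such that
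$$\hat F_n(I)\le2F(I)+\zeta\ \text{ for all intervals }I,\qquad E\zeta\le\frac{4+\log(1+n^2)}n .$$

Let $\kappa_{y,H}(t)=\min\{1,H^2/(t-y)^2\}$. Its superlevel sets are intervals, and $F^\circ$ has density at most $D\min\{1,1/|t|\}$. Therefore
$$\int\kappa_{y,H}\,d\hat F_n^\circ\le C\min\Big\{H,\ \frac Hy+\frac{H^2}{y^2}\Big\}+\zeta ,\tag{3.3}$$
where the second bound comes from splitting the integral at $|t-y|=y/2$.

*The quantile term.* By Chebyshev's inequality, with probability at least $1-16/M$ no more than $M/8$ observations exceed $L^2$. Work on this event.

Given $y\ge0$, put $\ell=\max\{L,2y\}$ and $u=(t-y)/(2\ell)$. Let $d\ge M/4$ be the largest odd integer not exceeding $M/2$, and define
$$q(t)=\frac{\sin(d\arcsin u)}{du}\prod_{i:\,X_i>\ell^2}\Big(1-\frac{(t^2-y^2)^2}{(X_i-y^2)^2}\Big).$$
This is a polynomial of degree at most $M-1$ with $q(y)=1$. It vanishes at the atoms of $\hat F_n^\circ$ outside $[-\ell,\ell]$. On $[-\ell,\ell]$ each factor in the product lies in $[0,1]$, so $q^2\le\kappa_{y,8\ell/M}$ there.

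Apply (3.2) with the first bound in (3.3) if $\ell=L$, and with the second if $\ell=2y$. Since $L\ge c$, we obtain
$$E\Delta\le CL/M+2E\zeta.\tag{3.4}$$

*The Carleman term.* We show that $E\Delta\le C/S+CE\zeta$. We may assume that $S$ exceeds a large constant.

Put $a_i=(\mu_i/\mu_{i-1})^{1/2}$, with $a_i=\infty$ if $\mu_i=\infty$. This sequence is nondecreasing, and $a_1\ge c$. By Carleman's inequality, $\sigma=\sum_{i<M}1/a_i\ge S/(2e)$. Let $p=\lfloor a_1\sigma/2\rfloor$. Then $\max\{4,cS\}\le p<M$. Also $\mu_p<\infty$, since otherwise $\sigma\le p/a_1\le\sigma/2$.

Let $N_l=2^lp$, where $l\ge0$ runs over the indices with $N_l<M$ and $\mu_{N_l}<\infty$. Set
$$d_0=p,\qquad d_l=N_l/2\ \ (l\ge1),\qquad b_l=a_{N_l},\qquad\tau_l=\frac{d_l}{4eb_l}.$$
Monotonicity of $(a_i)$ gives $\sum_ld_l/b_l\ge\frac12\sum_{p\le i<M}1/a_i\ge\sigma/4$. Thus $\tau=\sum_l\tau_l\ge cS$.

For $|s|\le1$ consider
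$$E_s(t)=\prod_l\sum_{j<d_l}\frac{(is\tau_lt)^j}{j!},\qquad W(t)=\prod_l\max\Big\{1,\frac{|t|}{2b_l}\Big\}^{d_l}.$$
The polynomial $E_s$ has degree less than $M$. For real $t$, its $l$th factor differs from $e^{is\tau_lt}$ by at most $(|t|/(4b_l))^{d_l}$. Hence
$$|E_s(t)-e^{is\tau t}|\le W(t)\Big(\prod_l(1+2^{-d_l})-1\Big)\le7\cdot2^{-p}W(t)=:\eta(t).$$
The value $W(t)$ is either $1$ or an initial product $\prod_{l\le j}(|t|/(2b_l))^{d_l}$. Moreover $\prod_{l\le j}b_l^{2d_l}\ge\mu_{N_j}$. It follows that $\int W^2dF^\circ\le1+\sum_j4^{-N_j}\le2$.

The real polynomial $q(t)=\frac12\int_{-1}^1e^{-is\tau y}E_s(t)\,ds$ satisfies
$$\Big|q(t)-\frac{\sin\tau(t-y)}{\tau(t-y)}\Big|\le\eta(t).$$
Let $y_*>0$ solve $\eta(y_*)=1/2$. For $0\le y\le y_*$ we have $q(y)\ge1/2$. Applying (3.2) to $q/q(y)$ and using (3.3), we get
$$|G(y^2)-\hat F_n(y^2)|\le C\Big(\frac1\tau+\zeta+\int\eta^2d\hat F_n^\circ\Big).$$
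The same bound, with a larger $C$, holds for $y>y_*$. Indeed, both cdfs are monotone and $1-\hat F_n(y_*^2)\le4\int\eta^2d\hat F_n^\circ$. Taking expectations,
$$E\Delta\le C(1/\tau+4^{-p}+E\zeta)\le C/S+CE\zeta .$$

Together with (3.4) and $\Delta\le1$, this proves (3.1). The last assertion follows from $E\|\hat F_n-F\|\le Cn^{-1/2}$. ∎

The lower bound needs three lemmas. The first is a truncated form of the known relation between Krein's integral and Carleman's sum; compare Pakes [14].

**Lemma 3.1.** *Under (2.4) there is $C_1=C_1(f)\ge1$ such that*
$$\int_1^\infty\frac{\min\{V(y),M\}}{y^2}\,dy\le C_1(1+S).\tag{3.5}$$
*In particular, $\min\{V(y),M\}\le C_1Ry$ for $y\ge1$.*

*Proof.* Let $y_j=\inf\{y\ge1:\omega(y)\ge2j+1\}\le\infty$. For $y>y_j$ we have $e^{-V(y)}\le(y/y_j)^{-2j-1}$, so $\mu_j\le(1+2f(1))y_j^{2j}$. Hence
$$CS\ge\sum_{j\le M}\frac1{y_j}=\int_1^\infty\frac{\#\{j\le M:y_j\le y\}}{y^2}\,dy\ge\frac12\int_1^\infty\frac{\min\{\omega(y),M\}}{y^2}\,dy-\frac32 .$$
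Considering the cases $\omega(y)\le M$ and $\omega(y)>M$ separately, we find
$$\min\{V(y),M\}\le\int_1^{ey}\min\{\omega(t),M\}\,\frac{dt}t .$$
Fubini's theorem now gives (3.5). The last claim holds because $V$ is increasing. ∎

The second lemma bounds a polynomial by its values on an irregular grid. For equally spaced points, sharp results of this kind are due to Rakhmanov [16].

**Lemma 3.2.** *Let $\ell>0$, $d=\ell/(2100M)$, and let $b\ge1$ be an integer. Let $\mathcal E\subset[-\ell,\ell]$ be finite. Suppose that every point of $[-\ell,\ell]$ is within distance $6bd$ of $b$ points of $\mathcal E$ that are mutually at least $d$ apart. Then every real polynomial $p$ of degree at most $2M$ satisfies*
$$\max_{|t|\le\ell/2}|p(t)|\le2(12e)^b\max_{\mathcal E}|p| .$$

*Proof.* Fix $|t_0|\le\ell/2$. Put $u=16(t-t_0)/\ell$ and $g(t)=p(t)(\sin u/u)^{4M}$. Then $g$ has exponential type $64M/\ell$.

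Let $P=\max_{|u|\le1}|p|$. We have $\|g\|\ge P(\sin1)^{4M}\ge2^{-M}P$, whereas $|g|\le P(2/|u|)^{2M}\le16^{-M}P$ for $|u|\ge8$. So $|g|$ attains its maximum in $[-\ell,\ell]$.

At that point, interpolate $g$ from the $b$ nearby points of $\mathcal E$. The absolute values of the Lagrange coefficients sum to at most
$$\sum_{j=1}^b\frac{(6b)^{b-1}}{(j-1)!\,(b-j)!}\le(12e)^b .$$
By Bernstein's inequality, the remainder is at most
$$\frac{(6bd)^b}{b!}\Big(\frac{64M}\ell\Big)^b\|g\|\le\Big(\frac{384e}{2100}\Big)^b\|g\|\le\frac{\|g\|}2 .$$
Since $g(t_0)=p(t_0)$ and $|g|\le|p|$, the claim follows. ∎

The third lemma shows that small random displacements of good interpolation nodes smooth the law of their power sums. Put $v_m(x)=(x,\dots,x^m)$. For $a\in\mathbb R^m$, a polynomial $P(x)=\sum_{j=0}^mc_jx^j$ and an interval $I$, write
$$\langle a,P\rangle=\sum_{j=1}^ma_jc_j,\qquad|a|_I=\sup\{\langle a,P\rangle:\ \deg P\le m,\ |P'|\le1\text{ on }I\}.$$
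Thus $\langle v_m(x),P\rangle=P(x)-P(0)$. Below, $\xi,\xi_1,\xi_2,\dots$ are independent with density $\cos^2(\pi t/2)$ on $[-1,1]$, and $\partial_a$ is the derivative in direction $a$.

**Lemma 3.3.** *Let $I$ be a compact interval of length at least $1$. Let $z_1,\dots,z_m$ be mutually at least $s$ apart, where $0<s\le m^{-2}$, and let their Lagrange polynomials be bounded by $\Lambda$ on $I$. For $0<\delta\le s/(20m)$ put $U=\sum_jv_m(z_j+\delta\xi_j)$. Then for every $a\in\mathbb R^m$ there is a function $\rho$ of $(\xi_1,\dots,\xi_m)$ such that*
$$E\rho=0,\qquad(E\rho^2)^{1/2}\le Cm\Lambda|a|_I/\delta,\qquad E\,\partial_a\Phi(U)=E\,\Phi(U)\rho$$
*for all smooth $\Phi$. In particular, $d_{TV}(U,U+a)\le Cm\Lambda|a|_I/\delta$.*

*Proof.* Let $p_j$ and $p_j^u$ be the Lagrange polynomials for the nodes $z_j$ and $u_j=z_j+\delta\xi_j$, respectively. Markov's inequality and Taylor's formula give $|p_j|\le e^2\Lambda$ within complex distance $s$ of $I$. At complex points at least $s/4$ from all $z_i$, comparing factors gives
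$$|p_j^u|\le\Big(\frac{1+4\delta/s}{1-2\delta/s}\Big)^m|p_j|\le C|p_j| .$$
The maximum principle on the discs $|x-z_i|\le s/4$ that meet $I$ then yields $|p_j^u|\le C\Lambda$ on all of $I$.

Let $\beta_j(u)=\langle a,P_j\rangle$, where $P_j'=p_j^u$. Then $|\beta_j|\le C\Lambda|a|_I$. Interpolating $P'$ shows that $\sum_j\beta_jP'(u_j)=\langle a,P\rangle$ whenever $\deg P\le m$. In other words, $\sum_j\beta_jv_m'(u_j)=a$.

Only the denominator of $p_j^u$ depends on $u_j$. Therefore
$$\frac{\partial\beta_j}{\partial u_j}=-\beta_j\sum_{i\ne j}\frac1{u_j-u_i},\qquad\Big|\frac{\partial\beta_j}{\partial u_j}\Big|\le\frac{|\beta_j|}\delta .$$
Now $\partial_a\Phi(U)=\sum_j\beta_j\,\partial[\Phi(U)]/\partial u_j$. Integration by parts, with no boundary terms, gives the required identity with
$$\rho=\sum_j\Big(\frac\pi\delta\,\beta_j\tan\frac{\pi\xi_j}2-\frac{\partial\beta_j}{\partial u_j}\Big).$$
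The bound on $\rho$ follows from $E\tan^2(\pi\xi/2)=1$, and $\Phi\equiv1$ gives $E\rho=0$. For the last claim, integrate $\frac d{dt}E\Phi(U+ta)$ over $0\le t\le1$. ∎

We can now prove a finite-sample counterpart of Krein's theorem.

**Theorem 3.2.** *Assume (2.2) and (2.3), with the normalization (2.4). There is $c=c(f)>0$ with the following property. Fix $A\ge1$. For all large $n$ and all $M\le n$ with $R\le A\sqrt n$, there are $F_h\in\mathbb F(f)$ and $x_*\in[2,3]$ such that*
$$|F_h(x_*)-F(x_*)|\ge c/R,\tag{3.6}$$
*while the total variation distance between the laws of $\hat\nu$ under $F$ and under $F_h$ tends to zero as $n\to\infty$, uniformly in these $M$.*

*Proof.* All $o(1)$ terms below are uniform in $M$. Put $B=24+2/\gamma$, and choose $K\ge2$ with $\gamma(K^2/2)^\gamma/16\ge60\cdot2100$. Let $\varepsilon\le1/(32BC_1)$ be a small positive constant depending only on $f$. Define
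$$k=\min\{M,\lceil B\log n\rceil\},\qquad\lambda=\varepsilon k/R,\qquad J=[2,\,2+\lambda+\lambda^2].$$

If $\lambda\le2$, then $J\subset[2,8]$. If $\lambda>2$, then $J\subset[2,4\lambda^2]$, and Lemma 3.1 gives $\min\{V(2\lambda),M\}\le k/(16B)<M$. In that case
$$V(2\lambda)\le\min\{M,\tfrac18\log n\}.\tag{3.7}$$
In both cases, since $\lambda\ge\varepsilon/(A\sqrt n)$,
$$|J|\min_Jf\ge c\,\frac\lambda{1+\lambda}\,n^{-1/8}\ge\frac cA\,n^{-5/8}.\tag{3.8}$$

**Step 1: the perturbation.** We construct $h$, supported on $J$ with $|h|\le1/2$, that satisfies (3.6) and
$$\int Phf\,dx=0\qquad\text{whenever }\deg P\le9k.\tag{3.9}$$

Parametrize $J$ by $x(\theta)=2+|J|\sin^2(\theta/2)$, $0\le\theta\le\pi$. Put
$$w(\theta)=f(x(\theta))x'(\theta),\qquad\theta_0=\frac1{2+2\lambda},\qquad w_0=\frac{f(3)\lambda}{10}.$$
On $[\theta_0,4\theta_0]$ we have $x(\theta)\le3$ and $\sin\theta\ge0.45\,\theta_0$, so $w\ge w_0$ there. Extend the integrable function $\chi=\log_+(w_0/w)$ evenly to $[-\pi,\pi]$, and form the outer function
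$$H(z)=w_0\exp\Big\{-\frac1{2\pi}\int_{-\pi}^\pi\frac{e^{i\varphi}+z}{e^{i\varphi}-z}\,\chi(\varphi)\,d\varphi\Big\},\qquad|z|<1 .$$
It is bounded and has real Taylor coefficients. Its boundary modulus on $[0,\pi]$ is $\min\{w,w_0\}$ almost everywhere. Define
$$h(x(\theta))=\frac{\operatorname{Re}\big(e^{40ik\theta}H(e^{i\theta})\big)}{2w(\theta)} .$$
Then $|h|\le1/2$. The numerator is a cosine series with frequencies at least $40k$, while $P(x(\theta))$ is a cosine polynomial of degree $\deg P$. This proves (3.9).

Since $\chi$ vanishes on $[\theta_0,4\theta_0]$, we have $H(e^{i\theta})=w_0e^{i\alpha(\theta)}$ on $[2\theta_0,3\theta_0]$, with $\alpha$ smooth and
$$0\le\alpha'(\theta)=\frac1{4\pi}\int_{-\pi}^\pi\frac{\chi(\varphi)\,d\varphi}{\sin^2((\theta-\varphi)/2)}\le C\int_0^\pi\frac{\chi(\varphi)\,d\varphi}{(\theta_0+\varphi)^2}.$$
Write $s=\varphi/\theta_0$. Then $\sqrt{x(\varphi)}\le2+s$, and (2.4) gives
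$$\chi(\varphi)\le2\log(2+s)+\log_+\frac{\theta_0}{\sin\varphi}+V\big(\sqrt{x(\varphi)}\big).$$

The first two terms contribute at most $C/\theta_0\le Ck$ to $\alpha'$. So does the third if $\lambda\le2$, since it is then bounded. If $\lambda>2$, the third term is at most $\min\{V(2+s),M\}$ by (3.7). By (3.5) it contributes at most $CR/\theta_0\le C\lambda R\le Ck$.

Thus on $[2\theta_0,3\theta_0]$ we have $h(x(\theta))w(\theta)=\frac12w_0\cos(40k\theta+\alpha(\theta))$, and the derivative of the phase lies between $40k$ and $Ck$. The phase increases by at least $40k\theta_0\ge10$, so it passes two consecutive zeros of the cosine. Between the corresponding points, $F_h-F$ changes by at least $w_0/(Ck)\ge c/R$ in absolute value. One of these two points satisfies (3.6).

**Step 2: reduction from $M$ to $k$ moments on $J$.** Write $(1+h)f=\frac12f+\frac12(1+2h)f$, and generate each observation after tossing a fair coin. On heads the observation is *neutral* and has density $f$. On tails it has density $f$ under $F$, and density $(1+2h)f$ under $F_h$.

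With probability $1-o(1)$ we can select two disjoint groups of $\lceil n/10\rceil$ neutral observations. We condition on such an outcome of the coins.

Let $\tilde v(x)=v_M(x)$ for $x\notin J$. For $x\in J$, let $\tilde v(x)$ be the Taylor polynomial of $v_M$ of degree $k$ at the point $2$. Put
$$T_1=\sum_{\text{group }1}v_M(X_i),\qquad T=n\hat\nu=T_1+\sum_{\text{others}}v_M(X_i),\qquad\tilde T=T_1+\sum_{\text{others}}\tilde v(X_i).$$
We claim that, under either hypothesis,
$$d_{TV}(T,\tilde T)=o(1).\tag{3.10}$$
If $k=M$, then $T=\tilde T$. So assume $M>k=\lceil B\log n\rceil$.

We have $\bar F(L^2)=M/(16n)\le AL/(16\sqrt n)$, which forces $L\to\infty$. Also $L^2\le(16n)^{1/\gamma}$ by (2.5). Set
$$\ell=L/K,\qquad d=\frac\ell{2100M},\qquad b=\lceil\log n\rceil,\qquad I=[1,1+\ell^2/4].$$

*(a) The first group contains good interpolation nodes.* Call its members $Z_i$. By (2.5) and the choice of $K$, we have $xf(x)\ge60\ell/(nd)$ on $[1,1+\ell^2]$.

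On $\{Z_i\ge1\}$, the variable $\sqrt{Z_i-1}$ has density $2tf(1+t^2)$. This is at least $60/(nd)$ on $[1,\ell]$ and at least $2f(2)t$ on $[0,1]$. Divide $[0,\ell]$ into cells of length $d$, and call a cell *good* if its probability is at least $60/n$. Since $1/d\le CR\le CA\sqrt n$, at most $1+C/(nd^2)\le CA^2$ cells are not good.

Any $b$ specified good cells are all empty with probability at most $e^{-6b}$. In a run of $6b$ consecutive cells, take every second cell. For large $n$, at least $2b$ of these are good. The probability that $b$ of $2b$ such cells are empty is at most $4^be^{-6b}\le n^{-4}$. There are at most $2100n$ runs.

Hence, with probability $1-o(1)$, Lemma 3.2 applies to the points $\pm\sqrt{Z_i-1}$ in $[-\ell,\ell]$. Taking $p(t)=P(1+t^2)$, we get for large $n$
$$\max_I|P|\le n^4\max\{|P(Z_i)|:1\le Z_i\le1+\ell^2\},\qquad\deg P\le M.\tag{3.11}$$
In particular, more than $M$ of the $Z_i$ lie in $[1,1+\ell^2]$. Choose $M$ of them that maximize the absolute Vandermonde determinant. Their Lagrange polynomials are bounded by $1$ at all $Z_i\in[1,1+\ell^2]$, and hence by $n^4$ on $I$. Since $f$ is bounded, with probability $1-o(1)$ all $Z_i$ are also mutually at least $n^{-3}$ apart.

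*(b) The law of $T_1$ is stable under small shifts.* Replace each $Z_i\ge1$ by $Z_i+n^{-5}\xi_i$. The function $f1_{[1,\infty)}$ has total variation $2f(1)$, so this changes the law of the group by $O(n^{-4})$ in $d_{TV}$. Condition on the $Z_i$, and on the $\xi_i$ of the points not chosen in (a). Lemma 3.3, with $s=n^{-3}$, $\delta=n^{-5}$ and $\Lambda=n^4$, gives
$$d_{TV}(T_1,T_1+a)\le o(1)+Cn^{10}|a|_I\qquad\text{uniformly in }a\in\mathbb R^M.\tag{3.12}$$

*(c) The required shift is small.* Let $\deg P\le M$, $|P'|\le1$ on $I$, and $P(2)=0$. Then $|P(1+t^2)|\le\ell^2$ for real $|t|\le\ell/2$.

For complex $x$ with $|x-2|\le2|J|$, let $t=\sqrt{x-1}$ with $\operatorname{Re}t\ge0$. We have $|t-1|\,|t+1|\le2\lambda(1+\lambda)$ and $|t+1|\ge\max\{1,|t-1|\}$, so $|t-1|\le4\lambda$. Since $R\ge M/L$, we also have $M\lambda/\ell\le\varepsilon Kk$ and $\lambda\le\varepsilon K\ell$.

For small $\varepsilon$ and large $n$, it follows that $|t|\le\ell/4$. Bernstein's growth bound then gives $|P(x)|\le\ell^2e^{C\varepsilon Kk}$, with an absolute $C$. Cauchy's estimates for the Taylor remainder yield, for small $\varepsilon$,
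$$|v_M(x)-\tilde v(x)|_I\le\ell^2e^{C\varepsilon Kk}2^{-k}\le\ell^2e^{-k/2}\le Cn^{-12},\qquad x\in J.$$
Thus $|T-\tilde T|_I\le Cn^{-11}$. This difference is a function of the observations outside group 1. Conditioning on them and applying (3.12) proves (3.10).

**Step 3: the statistic $\tilde T$ does not detect $h$.** For $x\in J$ put $\bar x=(x-2)/|J|\in[0,1]$. Then $\tilde v(x)=v_M(2)+\Gamma v_k(\bar x)$ for a fixed matrix $\Gamma$.

Let $z_1,\dots,z_k$ be the Chebyshev nodes of $[0,1]$. They are at least $s=ck^{-2}$ from one another and from the endpoints. Their Lagrange polynomials are bounded on $[0,1]$ by an absolute constant. Put $\delta=s/(20k)$.

The density $f$ dominates the sum over $j$ of the densities of $2+|J|(z_j+\delta\xi)$, each taken with weight $\delta|J|\min_Jf$. We may therefore generate each member of group 2 so that, with this probability for each $j$, it is of *type* $j$ and has that law.

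By (3.8), the expected number of members of each type is at least $cn^{3/8}/(Ak^3)$. With probability $1-o(1)$, every type thus occurs at least $10N$ times, where $N=\lceil n^{1/4}\rceil$. Condition on such an assignment of types. Form $10N$ disjoint blocks, each with one observation of every type.

The sum of $v_k(\bar X_i)$ over a block satisfies Lemma 3.3 on $[0,1]$. For $|a|_{[0,1]}\le1$, its variable $\rho$ has $L^2$ norm at most $Ck^4$. Let $U_1,\dots,U_{10}$ be the totals over ten disjoint sets of $N$ blocks.

Each $U_r$ satisfies the integration by parts identity with the average $\bar\rho_r$ of the variables $\rho$ of its blocks. These are independent and centred, so $E|\bar\rho_r|\le Ck^4/\sqrt N\le n^{-1/9}$ for large $n$.

For smooth $\Phi:\mathbb R^k\to[0,1]$, put $\Psi(y)=E\Phi(y+U_1+\dots+U_{10})$. Integrating by parts once in each $U_r$ gives
$$|\partial_a^{10}\Psi(y)|\le\prod_{r=1}^{10}E|\bar\rho_r|\le n^{-10/9},\qquad|a|_{[0,1]}\le1 .$$
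Since $|v_k(\bar x)|_{[0,1]}\le1$, Taylor's formula at $y=0$ has the following consequence:
$$x\mapsto\Psi(v_k(\bar x))\ \text{ is within }n^{-10/9}\text{ of a polynomial of degree at most }9k\text{ on }J.\tag{3.13}$$

Now let $\Phi_0:\mathbb R^M\to[0,1]$ be smooth. Change the densities of the non-neutral observations from $f$ to $(1+2h)f$, one at a time. At each change, condition on everything except that observation and the blocks.

As a function of the value $x\in J$ of that observation, the conditional expectation of $\Phi_0(\tilde T)$ has the form in (3.13). By (3.9), and since $h$ vanishes off $J$, the change in $E\Phi_0(\tilde T)$ is at most $n^{-10/9}\int2|h|f\le n^{-10/9}$. The total change is at most $n^{-1/9}$.

Smooth test functions determine $d_{TV}$. The coins and types have the same law under both hypotheses, and the outcomes we excluded have probability $o(1)$. Hence the two laws of $\tilde T$ are $o(1)$ apart. With (3.10), this completes the proof. ∎

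**Theorem 3.3.** *Under (2.2) and (2.3) there are $c,C>0$, depending only on $f$, such that for all $1\le M\le n$*
$$c\Big(\frac1{\sqrt n}+\frac1R\Big)\le\inf_{\hat F}\ \sup_{F_h\in\mathbb F(f)}E_{F_h}\|\hat F-F_h\|\le C\Big(\frac1{\sqrt n}+\frac1R\Big).$$
*The infimum is over all estimators based on $\hat\nu$, which may use knowledge of $f$. The upper bound is attained by $\tilde F$, which does not use it.*

*Proof.* Each $F_h$ satisfies (2.2) with $3D/2$, and its moments are at most $3\mu_j/2$. By (2.5), its quantile of order $1-M/(16n)$ is at most $(3/2)^{1/\gamma}\max\{1,L^2\}\le CL^2$. So its value of $R$ is at least $cR$, and Theorem 3.1 gives the upper bound.

Suppose two cdfs differ by $r$ at some point and the laws of the data are at distance $d_{TV}$. Then the larger of the two risks of any estimator is at least $r(1-d_{TV})/4$.

First take $h=h_0/\sqrt n$, where $F_{h_0}\in\mathbb F(f)$ differs from $F$ and $h_0$ is supported on $[2,3]$. The $\chi^2$ divergence between the laws of the full samples is at most $e^{1/4}-1$. This gives the lower bound $c/\sqrt n$, which suffices if $R>\sqrt n$ or if $n$ is bounded. In the remaining case, Theorem 3.2 with $A=1$ gives the lower bound $c/R$. ∎

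**Corollary 3.1.** *Assume (2.2) and (2.3), and let $M=M(n)\le n$. An estimator based on $\hat\nu$ that is consistent in $\|\cdot\|$, uniformly over $\mathbb F(f)$, exists if and only if $R\to\infty$.*

*(i) If $F$ is M-determinate, this is equivalent to $M\to\infty$.*

*(ii) If $F$ is M-indeterminate or has an infinite moment, it is equivalent to*
$$M^2/Q\big(1-M/(16n)\big)\to\infty,$$
*and it forces $M/\log n\to\infty$.*

*Proof.* The first assertion follows from Theorem 3.3, since estimators may be restricted to values in $[0,1]$.

If $\sum_j\mu_j^{-1/(2j)}=\infty$, then $F$ is M-determinate by Carleman's theorem. As $S\le R\le CM$, we have $R\to\infty$ exactly when $M\to\infty$.

If the series converges, then $R\asymp1+M/L$, and (3.5) gives $\int_1^\infty V(y)y^{-2}dy<\infty$. Krein's criterion in its tail form [14] states that a density with finite moments and $\int_1^\infty-\log f(x)\,x^{-3/2}dx<\infty$ is M-indeterminate. So we are in case (ii).

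In this case $V(y)=o(y)$. Suppose that $M=O(\log n)$ along a subsequence. Then $L\to\infty$ and $M/(16n)=\bar F(L^2)\ge ce^{-V(2L)}$. Hence $\log n=o(L)$, and $M/L\to0$ along that subsequence. ∎

**Remark 3.1.** For tails satisfying (2.3), determinacy thus appears as a jump in the number of moments required. Either every sequence $M\to\infty$ works, or $M$ must grow faster than $\log n$. The necessity statements concern uniform consistency, since the alternative in Theorem 3.2 depends on $n$ and $M$.

## 4. Applications and Examples

**The moment-empirical process.** The Brownian bridge limit of [13] uses all empirical moments. The next result says how many are needed on $\mathbb R_+$ to reproduce the empirical process.

**Theorem 4.1.** *(i) Under (2.2), if $R/\sqrt n\to\infty$, then $\sqrt n\,E\|\tilde F-\hat F_n\|\to0$. Hence $\sqrt n(\tilde F-F)$ converges weakly to a Brownian bridge composed with $F$.*

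*(ii) Assume also (2.3). An estimator $\hat F$ based on $\hat\nu$ with $\sqrt n\|\hat F-\hat F_n\|\to0$ in probability, uniformly over $\mathbb F(f)$, exists if and only if $R/\sqrt n\to\infty$.*

*Proof.* Part (i) follows from (3.1) and Donsker's theorem. Sufficiency in (ii) follows because (3.1) holds uniformly over $\mathbb F(f)$, as in the proof of Theorem 3.3.

For necessity, suppose that such an $\hat F$ exists and that $R\le A\sqrt n$ along a subsequence. Take $F_h$ and $x_*$ from Theorem 3.2. The values $F(x_*)$ and $F_h(x_*)$ stay away from $0$ and $1$, and they differ by at least $c/(A\sqrt n)$.

By the central limit theorem for $\hat F_n(x_*)$, the probability of $\{\hat F(x_*)>F(x_*)\}$ tends to $1/2$ under $F$. Under $F_h$ it stays away from $1/2$. This contradicts Theorem 3.2. ∎

**Confidence bands.** Since $\hat F_n\in\mathcal G$, the Dvoretzky–Kiefer–Wolfowitz–Massart inequality shows that the band
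$$\Big[\inf_{G\in\mathcal G}G(x)-\frac z{\sqrt n},\ \ \sup_{G\in\mathcal G}G(x)+\frac z{\sqrt n}\Big],\qquad x\ge0,$$
covers $F$ with probability at least $1-2e^{-2z^2}$. This holds for every $F$ on $\mathbb R_+$, and the band depends only on $\hat\nu$. Under (2.2), for fixed $z$, its expected maximal width is $O(n^{-1/2}+1/R)$.

**Estimation of the quantile function.** Assume (2.2) and (2.3), and let $f$ be continuous and positive on $(0,\infty)$. Write $Q_h$ for the quantile function of $F_h$. For every sufficiently small fixed $u>0$, the minimax risk over $\mathbb F(f)$ under the loss
$$\min\Big\{1,\ \sup_{u\le t\le1-u}|\hat Q(t)-Q_h(t)|\Big\}$$
also has the order $n^{-1/2}+1/R$.

For the upper bound, the functions $Q_h$ are uniformly Lipschitz on $[u/2,1-u/2]$. So the quantile function of $\tilde F$ has loss at most $C(f,u)\|\tilde F-F_h\|$. For the lower bound, both pairs used in Theorem 3.3 are separated at a point $x_*\in[2,3]$. At the level $t=F(x_*)$,
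$$|Q_h(t)-Q(t)|\ge\frac{2}{3D}\,|F_h(x_*)-F(x_*)| ,$$
and the same two-point argument applies.

**Exponential mixture model.** Suppose the sample comes from $G_F(x)=\int(1-e^{-x/\tau})\,dF(\tau)$, where $F$ has all moments and $\int\tau^{-1}dF(\tau)<\infty$. As in [12], the moments of $F$ are estimated by $\hat\mu_j/j!$ for $j\le M$. These estimates determine the Gaussian quadrature $\tilde G$ of the sample.

The density of $G_F$ satisfies (2.2), and $G_F$ has all moments. Its quantile of order $1-u$ therefore grows more slowly than every power of $1/u$. By Theorem 3.1, $E\|\tilde G-G_F\|\to0$ when $M=\lceil n^\delta\rceil$, for any $\delta\in(0,1)$.

Let $\check F$ minimize $\|G_{\check F}-\tilde G\|$ over cdfs on $(0,\infty)$, to within $1/n$. Then
$$\|G_{\check F}-G_F\|\le2\|\tilde G-G_F\|+1/n .$$
The function $1-G_F$ is the Laplace transform of the law of $1/\tau$. By the continuity theorem, $\check F\to F$ weakly in probability. Thus the estimated moments recover the mixing law even when it is M-indeterminate.

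**Example 4.1.** Let $f(x)$ be proportional to $\exp(-x^\beta)$, $\beta>0$. Then $\mu_j^{1/(2j)}\asymp j^{1/(2\beta)}$ and $L\asymp\log^{1/(2\beta)}(en/M)$. The law is M-determinate exactly when $\beta\ge1/2$.

**Example 4.2.** For the standard lognormal law, $S\asymp1$ and $L\asymp\exp\sqrt{\frac12\log(n/M)}$.

**Example 4.3.** For the Pareto law $\bar F(x)=(1+x)^{-a}$, $a>0$, the sum $S$ is bounded and $L\asymp(n/M)^{1/(2a)}$.

All three families satisfy (2.2) and (2.3). Substituting into (2.1) gives the table below. The minimax risk has the order $n^{-1/2}+1/R$. The property named in each of the last two columns is attainable, uniformly over $\mathbb F(f)$, if and only if the ratio of $M$ to the entry tends to infinity.

| Law | Order of $R$ | Consistency | Equivalence to $\hat F_n$ |
|---|---|---|---|
| $e^{-x^\beta}$, $\beta>\frac12$ | $M^{1-1/(2\beta)}+M\log^{-1/(2\beta)}(en/M)$ | $1$ | $\sqrt n\,(\log n)^{1/(2\beta)}$ |
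| $e^{-\sqrt x}$ | $\log(eM)+M/\log(en/M)$ | $1$ | $\sqrt n\,\log n$ |
| $e^{-x^\beta}$, $\beta<\frac12$ | $1+M\log^{-1/(2\beta)}(en/M)$ | $(\log n)^{1/(2\beta)}$ | $\sqrt n\,(\log n)^{1/(2\beta)}$ |
| Lognormal | $1+Me^{-\sqrt{\log(n/M)/2}}$ | $e^{\sqrt{(\log n)/2}}$ | $\sqrt n\,e^{\frac12\sqrt{\log n}}$ |
| Pareto | $1+M(M/n)^{1/(2a)}$ | $n^{1/(2a+1)}$ | $n^{(a+1)/(2a+1)}$ |

## References

[1] Akhiezer, N. I. (1965). *The Classical Moment Problem and Some Related Questions in Analysis.* Oliver & Boyd, Edinburgh.

[2] Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. *Bernoulli*, **22**, 2442–2485.

[3] Bhattacharjee, R., Jayaram, R., Musco, C., Musco, C. and Ray, A. (2025). Improved spectral density estimation via explicit and implicit deflation. *Proc. ACM–SIAM Symposium on Discrete Algorithms.*

[4] Carron, J. (2011). On the incompleteness of the moment and correlation function hierarchy as probes of the lognormal field. *Astrophys. J.*, **738**, 86.

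[5] Cristi, A., Russo, M. and Zhang, J. (2026). Moment ambiguity and the limits of robust stochastic optimization. arXiv:2609.31090.

[6] Gan, E., Ding, J., Tai, K. S., Sharan, V. and Bailis, P. (2018). Moment-based quantile sketches for efficient high cardinality aggregation queries. arXiv:1803.01969.

[7] Kong, W. and Valiant, G. (2017). Spectrum estimation from samples. *Ann. Statist.*, **45**, 2218–2247.

[8] Kuijlaars, A. B. J. (2000). Which eigenvalues are found by the Lanczos method? *SIAM J. Matrix Anal. Appl.*, **22**, 306–321.

[9] Lin, G. D. (1997). On the moment problems. *Statist. Probab. Lett.*, **35**, 85–90.

[10] Lindsay, B. G. and Basak, P. (2000). Moments determine the tail of a distribution (but not much else). *Amer. Statist.*, **54**, 248–251.

[11] Lubinsky, D. S. (2007). A survey of weighted polynomial approximation with exponential weights. *Surv. Approx. Theory*, **3**, 1–105.

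[12] Mnatsakanov, R. M. and Hakobyan, A. S. (2009). Recovery of distributions via moments. *IMS Collections*, 251–265.

[13] Mnatsakanov, R. and Ruymgaart, F. H. (2003). Some properties of moment-empirical cdf's with application to some inverse estimation problems. *Math. Meth. Statist.*, **12**, 478–495.

[14] Pakes, A. G. (2001). Remarks on converse Carleman and Krein criteria for the classical moment problem. *J. Aust. Math. Soc.*, **71**, 81–104.

[15] Pham Ngoc, T. M. (2007). Statistical minimax approach of the Hausdorff moment problem. arXiv:0705.1235.

[16] Rakhmanov, E. A. (2007). Bounds for polynomials with a unit discrete norm. *Ann. of Math.*, **165**, 55–88.

[17] Stoyanov, J. (2004). Stieltjes classes for moment-indeterminate probability distributions. *J. Appl. Probab.*, **41A**, 281–294.
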